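# A converse to the continuous mapping approach to $U$- and $V$-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit theorems for $U$- and $V$-statistics of dependent data are often deduced from weak convergence of the empirical process, under variation conditions on the kernel. We determine exactly the bounded measurable kernels for which such a deduction is possible, by any method. The answer depends on the Fréchet variation $w_g(N)$ of the kernel along stratified samples of size $N$. The degenerate part is of order $n^{-p/2}$ for every stationary ergodic sequence obeying Donsker's theorem if and only if $w_g(N)=\mathrm O(N^{2-p})$. The degenerate limit theorem is inherited if and only if the kernel has finite Fréchet variation outside a null set. Hoeffding's central limit theorem is inherited if and only if $w_g(N)=\mathrm O(N)$ and the first projection has a version of bounded variation. Both classes are strictly larger than those given by the known sufficient conditions, and every exponent $p\in(0,2]$ occurs.

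## 1. Introduction

For independent observations, the limit theory of $V$- and $U$-statistics is due to von Mises [21] and Hoeffding [14]. For dependent observations there are two lines of work. The first estimates the degenerate part under a specific dependence condition; see Yoshihara [22], Dehling and Wendler [10], Leucht [16], Denker and Gordin [11] and, recently, Giraudo [13]. The second uses nothing about the data except the convergence of their empirical process. It was followed by Dehling and Taqqu [9] for long-memory sequences and made into a general method by Beutner and Zähle [4, 5]. In this article we determine how far the second line can go.

Let $F$ be a continuous distribution function (df) and $g$ a bounded, symmetric Borel kernel. For finite signed measures $\mu,\mu'$ put
$$Q_g(\mu,\mu'):=\iint g\,\mathrm d\mu\,\mathrm d\mu',\qquad Q_g(\mu):=Q_g(\mu,\mu),$$
and let $V_g(F):=Q_g(F)$ and $g_F:=\int g(\cdot,y)\,\mathrm dF(y)$. For an estimator $F_n$ of $F$, the von Mises decomposition reads
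$$V_g(F_n)-V_g(F)=2\int g_F\,\mathrm d(F_n-F)+Q_g(F_n-F).\tag{1}$$
If $g$ generates a signed measure, and subject to regularity conditions, Beutner and Zähle [5] write the degenerate part as
$$Q_g(F_n-F)=\iint (F_n-F)(x-)\,(F_n-F)(y-)\,\mathrm dg(x,y).\tag{2}$$
Weak convergence of $a_n(F_n-F)$ then gives that of $a_n^2Q_g(F_n-F)$. They point out that this approach does not reach kernels which are locally of unbounded variation. Their earlier article [4] gives the limit of $a_n(V_g(F_n)-V_g(F))$ when the sections $g(\cdot,y)$ have uniformly bounded variation. For linear statistics, see Radulović and Wegkamp [19].

All these conditions are sufficient ones, and they stem from integration by parts. This raises the question of *which kernels actually inherit their limit theorem from the empirical process*. To make it precise, we call a stationary ergodic sequence a *Donsker sequence* if its empirical process has the same limit as in the i.i.d. case. With the modulus $w_g$ defined in Section 2, we prove the following.

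- For $0<p\le2$, the degenerate part is $\mathrm O_{\mathbb P}(n^{-p/2})$ for all Donsker sequences if and only if $w_g(N)=\mathrm O(N^{2-p})$. It is then $\mathrm O_{\mathbb P}(a_n^{-p})$ whenever the empirical df has rate $a_n$, whatever the dependence (Theorem 3.1).
- The degenerate limit theorem is inherited if and only if $g$ has finite Fréchet variation outside a null set. In this case (2) has a substitute in an $L^2$-space (Theorem 3.3).
- The central limit theorem is inherited if and only if $w_g(N)=\mathrm O(N)$ and $g_F$ has a version of bounded variation (Theorem 3.5).

No continuity of $g$ is assumed. We work with the uniform norm throughout. The weighted norms by which [4, 5] also cover unbounded kernels are not considered.

That Fréchet variation governs bilinear forms on spaces of continuous functions goes back to Fréchet [12], and their domination by an $L^2$-norm is Grothendieck's theorem; see Blei [6] and Pisier [18]. Sufficiency for $p=2$ is an application of these classical ideas. The main work lies in the range $p<2$ and in necessity. For the latter, configurations of points on which $g$ oscillates, possibly of Lebesgue measure zero, must be built into a single stationary sequence without changing its marginal or the limit of its empirical process. Ergodic counterexamples to the law of large numbers for $U$-statistics were given by Aaronson et al. [1] and by Dehling, Giraudo and Volný [8]. We know of no earlier necessary condition for the question considered here.

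Section 2 introduces $w_g$. Section 3 contains the three characterizations and examples. Section 4, which does not depend on Section 3, gives the construction behind the necessity statements.

## 2. The notions of Donsker sequence and stratified Fréchet variation

By the quantile transformation we may and do assume that $F$ is the uniform distribution on $(0,1]$. We identify a finite signed measure $\mu$ on $(0,1]$ with the function $\mu(x):=\mu((0,x])$, so that $\|\mu\|_\infty=\sup_x|\mu(x)|$. Inequalities between measures are meant setwise. Unless stated otherwise, weak convergence of processes refers to the uniform norm.

An *unbiased estimator* is a random probability measure $F_n$ on $(0,1]$ with $\mathbb E[F_n]=F$. The empirical df $\hat F_n$ of any random variables with df $F$ is an example. An unbiased estimator almost surely does not charge a given Lebesgue null set. A *Donsker sequence* is a strictly stationary ergodic sequence with marginal $F$ for which $\sqrt n(\hat F_n-F)$ converges weakly to the standard Brownian bridge.

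For finite sets $A=\{x_1<\dots<x_k\}$ and $B=\{y_1<\dots<y_l\}$ let
$$\Delta_{ij}:=g(x_{i+1},y_{j+1})-g(x_i,y_{j+1})-g(x_{i+1},y_j)+g(x_i,y_j).$$
The variation underlying (2) is the Vitali variation $\sum|\Delta_{ij}|$. The *Fréchet variation* is the smaller quantity
$$W_g(A,B):=\max_{s_i,s'_j\in[-1,1]}\ \sum_{i,j}s_is'_j\Delta_{ij},$$
and the maximum is attained at signs $\pm1$. If $\mu,\mu'$ have total mass zero and are supported by $A,B$, then $Q_g(\mu,\mu')=\sum\mu(x_i)\mu'(y_j)\Delta_{ij}$. Hence $W_g(A,B)$ is the best constant in
$$|Q_g(\mu,\mu')|\le W_g(A,B)\,\|\mu\|_\infty\|\mu'\|_\infty\tag{3}$$
for such measures. In particular, it increases with $A$ and $B$. We set
$$\|g\|_{\mathcal F}:=\inf_Z\ \sup\{W_g(A,B):A,B\subset(0,1]\setminus Z\text{ finite}\},$$
where $Z$ runs through the Lebesgue null sets. The infimum is attained.

The letters $N$ and $M$ always denote elements of $\{2,4,8,\dots\}$. The *cells of order $N$* are $I_i:=((i-1)/N,i/N]$, and $\lambda_i$ is the uniform distribution on $I_i$. A *stratified sample of size $N$* is a random vector $\xi=(\xi_1,\dots,\xi_N)$ with $\xi_i\sim\lambda_i$. No independence is required, and we also regard $\xi$ as a set. The *stratified Fréchet variation* is
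$$w_g(N):=\sup\{u:\ W_g(\xi,\eta)\ge u\text{ a.s. for some jointly defined stratified samples }\xi,\eta\text{ of size }N\}.$$
Thus an upper bound for $W_g$ on all grids with one point per cell bounds $w_g$ from above, and a single pair $(\xi,\eta)$ bounds it from below.

**Lemma 2.1.** *Let $\xi,\eta$ be random vectors with increasing coordinates in $(0,1]$. Suppose that each of them has at most one point in every cell of order $M$, and that $\sum_i\mathbb P[\xi_i\in\cdot\,]\le MF$ and $\sum_i\mathbb P[\eta_i\in\cdot\,]\le MF$. Then:*

(i) *If $W_g(\xi,\eta)\ge u$ a.s., then $w_g(M)\ge u$.*

(ii) *$\mathbb P[W_g(\xi,\eta)>w_g(2^rM)]\le2^{-r}$ for every $r\in\mathbb N_0$.*

**Proof.** (i) For a cell $I_j$ of order $M$, the measure $\pi_j:=\sum_i\mathbb P[\xi_i\in\cdot\cap I_j]$ satisfies $\pi_j\le\lambda_j$, and its mass is the probability that $\xi$ meets $I_j$. Whenever $\xi$ misses $I_j$, add an independent point with law proportional to $\lambda_j-\pi_j$. This gives a stratified sample containing $\xi$. Do the same for $\eta$ and use the monotonicity of $W_g$.

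(ii) Otherwise $\mathbb P[W_g(\xi,\eta)\ge u]\ge2^{-r}$ for some $u>w_g(2^rM)$. Conditionally on this event, the assumptions hold with $2^rM$ in place of $M$. This contradicts (i). $\square$

The next proof uses a consequence of Kellerer's duality theorem [15], in the form given by Beiglböck et al. [3], Proposition 2.1. *For a Borel set $E\subset(0,1]^m$, either $\pi(E)>0$ for some probability measure $\pi$ with uniform marginals, or there is a null set $Z$ such that every point of $E$ has a coordinate in $Z$.* We apply it to finite configurations, as is done in [3] for cyclical monotonicity.

**Lemma 2.2.** *We have $w_g(N)\uparrow\|g\|_{\mathcal F}$ as $N\to\infty$.*

**Proof.** Monotonicity follows from Lemma 2.1(i). Since stratified samples avoid null sets, $w_g(N)\le\|g\|_{\mathcal F}$.

Let $u>\sup_Nw_g(N)$, and let $E_k\subset(0,1]^{2k}$ be the set of pairs $(x,y)$ of strictly increasing vectors with $W_g(x,y)\ge u$. Suppose that $\pi(E_k)>0$ for some $\pi$ with uniform marginals. For some $\delta>0$, the part of $E_k$ on which all spacings of $x$ and of $y$ exceed $\delta$ has measure $c>0$. Conditioning on it, Lemma 2.1(i) gives $w_g(M)\ge u$ for $M\ge\max\{1/\delta,k/c\}$, a contradiction. So the second alternative holds for every $k$, with a null set $Z_k$. Outside $\bigcup_kZ_k$ we have $W_g<u$. $\square$

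We will twice use Grothendieck's theorem in the following form; see Pisier [18], Section 2. *There is a constant $K_G<2$ such that for every real matrix $(\Delta_{ij})$, with $W:=\max_{|s_i|,|s'_j|\le1}\sum s_is'_j\Delta_{ij}$, there are probability vectors $\pi,\pi'$ satisfying*
$$\Big|\sum_{i,j}\Delta_{ij}v_iv'_j\Big|\le K_GW\Big(\sum_i\pi_iv_i^2\Big)^{1/2}\Big(\sum_j\pi'_jv_j'^2\Big)^{1/2}\qquad\text{for all }v,v'.\tag{4}$$

## 3. Inheritance of limit theorems: Characterizations and examples

### 3.1. The order of the degenerate part

**Theorem 3.1.** *For $0<p\le2$, the following assertions are equivalent:*

(a) *$w_g(N)=\mathrm O(N^{2-p})$.*

(b) *For all unbiased estimators $F_n$ and all $a_n\to\infty$ with $\|F_n-F\|_\infty=\mathrm O_{\mathbb P}(a_n^{-1})$, we have $Q_g(F_n-F)=\mathrm O_{\mathbb P}(a_n^{-p})$.*

(c) *For every Donsker sequence, $Q_g(\hat F_n-F)=\mathrm O_{\mathbb P}(n^{-p/2})$.*

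Sufficiency rests on the following lemma, in which random discretization takes the place of integration by parts.

**Lemma 3.2.** *Assume (a). For every $\varepsilon>0$ there is $C_\varepsilon<\infty$ such that*
$$\mathbb P\big[|Q_g(G-F)|>C_\varepsilon\delta^p\big]\le\varepsilon$$
*for every $\delta>0$ and every random probability measure $G$ with $\mathbb E[G]\le2F$ and $\|G-F\|_\infty\le\delta$ a.s.*

**Proof.** Since $g$ is bounded, we may assume $\delta\le1/8$. Choose $N$ with $1/(8N)<\delta\le1/(4N)$. Then $m_i:=NG(I_i)\in[1/2,3/2]$. Let $G_i:=G(\cdot\,|I_i)$, and let $i\mapsto i^*$ interchange $2j-1$ and $2j$ for all $j$. We have
$$N(G-F)=\sum_{i\text{ odd}}m_i(G_i-\lambda_{i^*})+\sum_{i\text{ even}}m_i(G_i-\lambda_{i^*})+\sum_i(m_{i^*}-1)\lambda_i.$$
Each of these three measures has the form $\sum_ic_i\rho_i$, where $\rho_i$ is a probability measure on $I_i$ with $\mathbb E[\rho_i]\le4NF$. The $c_i$ sum to zero, and they and their partial sums are bounded by $2$ in absolute value. For the third measure this holds because the partial sum up to an even index $i$ equals $N(G-F)(i/N)$.

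Take any two of these measures, possibly equal, and put
$$q:=Q_g\Big(\sum_ic_i\rho_i,\sum_jc'_j\rho'_j\Big).$$
It suffices to show that $N^{p-2}q$ is bounded in probability, uniformly in $G$ and $N$. Given $G$, draw $\xi_i\sim\rho_i$ and $\eta_j\sim\rho'_j$ independently, and let $S:=\sum c_ic'_jg(\xi_i,\eta_j)$. Then $\mathbb E[S|G]=q$, and $|S|\le4W_g(\xi,\eta)$ by (3). Lemma 2.1(ii) with $M=4N$ yields
$$\mathbb P\big[|S|>C(2^rN)^{2-p}\big]\le2^{-r},\qquad r\in\mathbb N_0,\tag{5}$$
where $C$ depends only on $g$ and $p$. If $p>1$, summing over $r$ gives $\mathbb E|q|\le\mathbb E|S|\le C'N^{2-p}$, as required.

Now let $p\le1$ and $b:=8N\sup|g|$. Given $G$, the Hoeffding decomposition reads $S=q+S_1+S_2$. Here $S_1$ is a sum of independent centered variables bounded by $b$, and $S_2$ is a sum of $N^2$ orthogonal terms with $\mathbb E[S_2^2|G]\le b^2$. For either sign,
$$\mathbb P[\pm S_1\ge-12b\,|\,G]\ge1/3.$$
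This follows from the Berry–Esseen theorem if the conditional standard deviation of $S_1$ exceeds $6b$, and from Chebyshev's inequality otherwise. Moreover, $\mathbb P[|S_2|>4b\,|\,G]\le1/16$. Hence $\mathbb P[|S|\ge|q|-16b\,|\,G]\ge1/4$, and so
$$\mathbb P[|q|>u+16b]\le4\,\mathbb P[|S|>u],\qquad u>0.$$
As $b=\mathrm O(N^{2-p})$, the claim follows from (5). $\square$

**Proof of Theorem 3.1.** (a)$\Rightarrow$(b): For large $K$, apply Lemma 3.2 to the measure $G$ which equals $F_n$ on $\{\|F_n-F\|_\infty\le K/a_n\}$ and $F$ elsewhere. The implication (b)$\Rightarrow$(c) is obvious.

(c)$\Rightarrow$(a): If (a) fails, choose $N_k$ with $w_g(N_k)\ge8^kN_k^{2-p}$. Theorem 4.1 below provides a Donsker sequence and integers $n_k\ge N_k^2$ such that each of
$$n_k^{p/2}|Q_g(\hat F_{n_k}-F)|\qquad\text{and}\qquad n_k^{p/2}|V_g(\hat F_{n_k})-V_g(F)|\tag{6}$$
is at least $2^{k-7}$ with probability at least $1/32$. $\square$

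### 3.2. The degenerate limit theorem

**Theorem 3.3.** *The following assertions are equivalent:*

(a) *$\|g\|_{\mathcal F}<\infty$.*

(b) *There are a probability measure $\nu$ on $[0,1]$ and a bounded self-adjoint operator $\Gamma$ on $L^2(\nu)$ such that, for every unbiased estimator $F_n$,*
$$Q_g(F_n-F)=\langle F_n-F,\Gamma(F_n-F)\rangle_{L^2(\nu)}\qquad\text{a.s.}\tag{7}$$

(c) *For every Donsker sequence, $nQ_g(\hat F_n-F)$ converges in distribution to the same limit as in the i.i.d. case.*

(d) *For every Donsker sequence, $nQ_g(\hat F_n-F)$ is tight.*

*In (b) one can achieve $\|\Gamma\|\le K_G\|g\|_{\mathcal F}$.*

**Proof.** The Continuous Mapping theorem gives (b)$\Rightarrow$(c), and (c)$\Rightarrow$(d) is clear. Theorem 3.1 with $p=2$ and Lemma 2.2 give (d)$\Rightarrow$(a).

Assume (a). Let $Z$ be a null set attaining $\|g\|_{\mathcal F}$, and put $K:=K_G\|g\|_{\mathcal F}$. For a finite set $A\subset(0,1]\setminus Z$, apply (4) with $B=A$ and average $\pi$ and $\pi'$. This gives a probability measure $\nu_A$ with
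$$|Q_g(\mu)|\le K\int\mu(x)^2\,\nu_A(\mathrm dx)$$
for all $\mu$ of mass zero supported by $A$. The net $(\nu_A)$, directed by inclusion, has a subnet converging weakly to a probability measure $\nu$ on $[0,1]$. Add the atoms of $\nu$ to $Z$. If $\mu$ has mass zero and finite support outside $Z$, then $x\mapsto\mu(x)^2$ is $\nu$-a.e. continuous, so the inequality holds with $\nu$ in place of $\nu_A$. Polarization and scaling give
$$|Q_g(\mu,\mu')|\le K\|\mu\|_{L^2(\nu)}\|\mu'\|_{L^2(\nu)}.\tag{8}$$

Now let $\mu,\mu'$ be arbitrary signed measures of mass zero concentrated outside $Z$. Each is a multiple of a difference of two probability measures. Replace these four probability measures by the empirical measures of independent i.i.d. samples of size $k$. The resulting $\mu_k,\mu'_k$ satisfy $\mathbb E[Q_g(\mu_k,\mu'_k)]=Q_g(\mu,\mu')$ and $\mathbb E\|\mu_k\|^2_{L^2(\nu)}\to\|\mu\|^2_{L^2(\nu)}$, and likewise for $\mu'$. By the Cauchy–Schwarz inequality, (8) holds for $\mu,\mu'$.

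Thus $Q_g$ defines a symmetric form of norm at most $K$ on a subspace of $L^2(\nu)$, and this form is represented by a self-adjoint operator $\Gamma$ with $\|\Gamma\|\le K$. Since $F_n(Z)=0$ a.s., we obtain (7). $\square$

By (7), the degenerate part is dominated by the Cramér–von Mises type statistic $K_G\|g\|_{\mathcal F}\int(F_n-F)^2\,\mathrm d\nu$. Consequently, every kernel that inherits the degenerate limit theorem from the functional limit theorem also inherits it from finite-dimensional information.

**Corollary 3.4.** *Let $\|g\|_{\mathcal F}<\infty$, let $F_n$ be unbiased estimators, put $Y_n:=a_n(F_n-F)$, and let $B^\circ$ be a jointly measurable process. Assume one of the following:*

(a) *$Y_n\xrightarrow{\mathsf d}B^\circ$ in the uniform norm.*

(b) *The finite-dimensional distributions of $Y_n$ converge to those of $B^\circ$, $\sup_{n,x}\mathbb E[Y_n(x)^2]<\infty$, and $\mathbb E[Y_n(x)^2]\to\mathbb E[B^\circ(x)^2]$ for every $x$.*

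*Then $a_n^2Q_g(F_n-F)\xrightarrow{\mathsf d}\langle B^\circ,\Gamma B^\circ\rangle_{L^2(\nu)}$.*

**Proof.** By (7) it suffices that $Y_n\xrightarrow{\mathsf d}B^\circ$ in $L^2(\nu)$. This is clear under (a). Under (b) it is a known criterion, see Cremers and Kadelka [7], and we recall the argument.

Let $e$ be bounded and measurable, and let $\zeta_1,\zeta_2,\dots$ be an independent i.i.d. sample from $\nu$. Then $k^{-1}\sum_{i\le k}Y_n(\zeta_i)e(\zeta_i)$ approximates $\langle Y_n,e\rangle$ with mean square error $\mathrm O(1/k)$, uniformly in $n$, and likewise for $B^\circ$. Hence $\langle Y_n,e\rangle\xrightarrow{\mathsf d}\langle B^\circ,e\rangle$. If $P_m$ projects onto the first $m$ elements of an orthonormal basis of bounded functions, it follows that $P_mY_n\xrightarrow{\mathsf d}P_mB^\circ$. Dominated convergence and Fatou's lemma give
$$\limsup_n\mathbb E\|Y_n-P_mY_n\|^2\le\mathbb E\|B^\circ-P_mB^\circ\|^2,$$
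and the right-hand side tends to zero as $m\to\infty$. $\square$

### 3.3. The central limit theorem

**Theorem 3.5.** *The following assertions are equivalent:*

(a) *$w_g(N)=\mathrm O(N)$, and $g_F$ agrees a.e. with a right-continuous function $\psi$ of bounded variation.*

(b) *For every Donsker sequence, $\sqrt n(V_g(\hat F_n)-V_g(F))\xrightarrow{\mathsf d}\mathcal N(0,4\operatorname{Var}[g_F(X_1)])$.*

(c) *For every Donsker sequence, $\sqrt n(V_g(\hat F_n)-V_g(F))$ is tight.*

*Suppose they hold. If $F_n$ are unbiased estimators, $a_n\to\infty$, and $a_n(F_n-F)$ converges weakly to a process $B^\circ$ with continuous paths, then*
$$a_n\big(V_g(F_n)-V_g(F)\big)\xrightarrow{\mathsf d}-2\int B^\circ\,\mathrm d\psi.\tag{9}$$

**Proof.** We first derive (9), and hence (b), from (a). Put $\mu_n:=F_n-F$. Almost surely, $\int g_F\,\mathrm d\mu_n=-\int\mu_n(x-)\,\mathrm d\psi(x)$. In view of (1), we must show that $a_nQ_g(\mu_n)\to0$ in probability.

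Using the cells of order $M$, let $\Pi\mu:=\sum_j\mu(I_j)\lambda_j$. On the level of functions, $\Pi$ is linear interpolation. Put $\rho_n:=\mu_n-\Pi\mu_n=F_n-\Pi F_n$. Fix $\varepsilon,\delta>0$. Since $B^\circ$ is continuous, we can choose $M$ such that the event
$$E_n:=\{\|\rho_n\|_\infty\le\delta/a_n,\ \Pi F_n\le2F\}$$
has probability at least $1-\varepsilon$ for large $n$. Now $G:=F+\frac12\mathbb 1_{E_n}\rho_n$ is a probability measure with $\mathbb E[G]\le\frac32F$. Lemma 3.2 with $p=1$ gives
$$\limsup_n\mathbb P\big[a_n|Q_g(\rho_n)|>4C_\varepsilon\delta\big]\le2\varepsilon.\tag{10}$$

With $f_j:=\int g(x,\cdot)\,\lambda_j(\mathrm dx)$, we have
$$Q_g(\mu_n)-Q_g(\rho_n)=2\sum_{j=1}^M\mu_n(I_j)\int f_j\,\mathrm d\mu_n-Q_g(\Pi\mu_n).$$
Here $\mu_n(I_j)=\mathrm O_{\mathbb P}(a_n^{-1})$ and $Q_g(\Pi\mu_n)=\mathrm O_{\mathbb P}(a_n^{-2})$. Further, $\int f\,\mathrm d\mu_n\to0$ in probability for every bounded Borel function $f$. Indeed, this is clear for step functions and extends by $\mathbb E|\int f\,\mathrm d\mu_n|\le2\int|f|\,\mathrm dF$. So $Q_g(\mu_n)-Q_g(\rho_n)=\mathrm o_{\mathbb P}(a_n^{-1})$. As $C_\varepsilon$ does not depend on $\delta$ or $M$, the claim follows from (10).

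It remains to prove (c)$\Rightarrow$(a). The second statistic in (6) shows that (c) forces $w_g(N)=\mathrm O(N)$. Then Theorem 3.1 and (1) show that $\sqrt n\int g_F\,\mathrm d(\hat F_n-F)$ is tight for every Donsker sequence. So the kernel $\tilde g(x,y):=g_F(x)g_F(y)$ satisfies (d) of Theorem 3.3, and $\|\tilde g\|_{\mathcal F}<\infty$. Since
$$W_{\tilde g}(A,A)=\Big(\sum_i|g_F(x_{i+1})-g_F(x_i)|\Big)^2,$$
the function $g_F$ has bounded variation outside a null set. Its right-hand limits along the complement of that set define $\psi$. $\square$

**Remark 3.6.** For ergodic data, the $U$-statistic $U_{g,n}$ satisfies
$$n\big(U_{g,n}-V_g(\hat F_n)\big)=V_g(\hat F_n)-\int g(x,x)\,\mathrm dx+\mathrm o(1)\qquad\text{a.s.}$$
Hence all three characterizations carry over to $U$-statistics, with the usual shift of the limit in the degenerate case.

### 3.4. Examples

If $g$ has finite Vitali variation, then $w_g$ is bounded. If all sections of $g$ have variation at most $K$, then $w_g(N)\le2KN$ and $g_F$ has variation at most $K$. So the unweighted variation conditions of [5] and [4] imply (a) of Theorem 3.3 and (a) of Theorem 3.5, respectively. Example 3.9 shows that neither implication can be reversed. Table 1 summarizes the examples.

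**Table 1.** Largest exponent $p$ in Theorem 3.1.

| Kernel | $p$ | Central limit theorem inherited | Degenerate limit theorem inherited |
|---|---|---|---|
| $\lvert x-y\rvert$ | $2$ | yes | yes |
| $\lvert x-y\rvert^\gamma$, $0<\gamma<1$ | $1+\gamma$ | yes | no |
| $\mathbb 1_{\{x+y>1\}}$ | $1$ | yes | no |
| $h_q(x-y)$, $0<q\le2$ (Example 3.9) | $q$ | iff $q\ge1$ | iff $q=2$ |

**Example 3.7 (Fractional Gini and Wilcoxon kernels).** Choosing random signs shows that $W_g$ dominates the sum of $|\Delta_{ij}|$ over any set of entries with at most one in each row and column. We apply this to $\xi_i=\eta_i=(i-U)/N$ with $U$ uniform.

(i) For $g(x,y)=|x-y|^\gamma$ with $0<\gamma<1$ we have $\Delta_{ii}=-2N^{-\gamma}$. On any grids with one point per cell, $|\Delta_{ij}|\le CN^{-\gamma}(1+|i-j|)^{\gamma-2}$. Thus $w_g(N)\asymp N^{1-\gamma}$.

(ii) For $g(x,y)=\mathbb 1_{\{x+y>1\}}$, at least $N-2$ entries on one antidiagonal equal $1$, and the sections are monotone. Thus $w_g(N)\asymp N$.

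So the exclusion of these kernels from (2) is not a defect of the method. For them, the conclusion drawn from (2) fails for some Donsker sequence.

For periodic difference kernels, the criterion can be read off from the Fourier coefficients.

**Corollary 3.8.** *Let $g(x,y)=h(x-y)$ with $h$ continuous, even and $1$-periodic. The assertions of Theorem 3.1 imply $\hat h(k)=\mathrm O(|k|^{-p})$. For $1<p\le2$ the converse holds as well.*

**Proof.** Let $F_k$ have density $1+\sigma\cos(2\pi kx)$, where $\sigma$ is a fair random sign. This estimator is unbiased, $\|F_k-F\|_\infty\le1/k$, and $Q_g(F_k-F)=\hat h(k)/2$. So Theorem 3.1(b) gives the first claim.

Conversely, let $\mu$ have mass zero, at most one support point in each cell of order $N$, and $\|\mu\|_\infty\le1$. Integration by parts and Bessel's inequality give $\sum_{k\ne0}k^{-2}|\hat\mu(k)|^2\le4\pi^2$. The large sieve inequality [17] states that
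$$\sum_{|k|\le K}\Big|\sum_jc_je^{2\pi\mathrm ikx_j}\Big|^2\le(2K+1+N)\sum_j|c_j|^2$$
if the $x_j$ are $1/N$-separated modulo $1$. Applied to the odd and the even cells separately, it gives $\sum_{|k|\le K}|\hat\mu(k)|^2\le CKN$ for $K\ge N$. We use the first bound for $|k|\le N$ and the second on dyadic ranges beyond $N$. Since $1<p\le2$, this yields
$$\sum_{k\neq0}|k|^{-p}|\hat\mu(k)|^2\le C'N^{2-p}.$$
Expanding $h$ in its absolutely convergent Fourier series and applying the Cauchy–Schwarz inequality, we obtain $w_g(N)=\mathrm O(N^{2-p})$. $\square$

**Example 3.9 (Weierstrass kernels).** For $0<q\le2$ let $g(x,y)=h_q(x-y)$, where
$$h_q(x):=\sum_{j\ge0}2^{-jq}\cos(2\pi2^jx).$$
This kernel is continuous and positive definite, and $g_F\equiv0$. The measures $\mu$ in the preceding proof satisfy $|\hat\mu(k)|\le2\pi\min\{|k|,N\}$, which gives $w_g(N)=\mathrm O(N^{2-q})$ for $q<2$. Corollary 3.8 covers $q=2$, and it shows that no exponent $p>q$ is admissible.

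(i) For $q<1$, the statistic $nV_g(\hat F_n)$ converges in distribution for i.i.d. data, but for some Donsker sequence not even $\sqrt n\,V_g(\hat F_n)$ is tight.

(ii) For $q=1$, the non-degenerate kernel $h_1(x-y)+x+y$ satisfies (9). Its sections are nowhere differentiable, and hence of unbounded variation on every interval.

(iii) For $q=2$, the representation (7) holds, although $g$ has infinite Vitali variation on every rectangle. Indeed, otherwise $h_2''$ would be a measure on some interval. Since $h_2(\cdot+2^{-j})-h_2$ is smooth for every $j$, it would then be a finite measure on the circle. But its integral against the Riesz product $\prod_{j=1}^J(1+\mathrm iJ^{-1/2}\cos(2\pi4^jx))$, which is bounded by $e^{1/2}$, has modulus $2\pi^2\sqrt J$.

## 4. The construction of Donsker sequences with a large degenerate part

It remains to show that the oscillation measured by $w_g$ is visible along a Donsker sequence.

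**Theorem 4.1.** *Let $N_2,N_3,\dots\in\{2,4,8,\dots\}$ and $n_k:=2^{k+3}N_k^2$. There is a Donsker sequence such that, for every $k\ge2$, each of $|Q_g(\hat F_{n_k}-F)|$ and $|V_g(\hat F_{n_k})-V_g(F)|$ is at least*
$$2^{-2k-7}\,w_g(N_k)/N_k^2$$
*with probability at least $1/32$.*

We will write copies of a nearly extremal pair $(\xi,\eta)$ into consecutive blocks of time. With independent copies, the maximum over the $N$ cells could cost a logarithmic factor in the empirical process. Lemma 4.2 removes this factor by moving a small fraction of the points, and (4) shows that the Fréchet variation survives the change. The digit-by-digit balancing is in the spirit of van der Corput sequences and of the matching scheme of Ajtai, Komlós and Tusnády [2]. The scales $N_k$ are then interlaced as in a Toeplitz sequence.

The *discrepancy* of $x_1,\dots,x_m$ is $\|\sum_i\delta_{x_i}-mF\|_\infty$. It is subadditive under concatenation. A *dyadic system* is a nested sequence of partitions of $\mathbb Z$ into intervals of lengths $1,2,4,\dots$. In the two lemmas below a dyadic system is fixed. We put $T:=2^{20}$, and $C$ denotes absolute constants.

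**Lemma 4.2.** *Let $(U_j)_{j\in\mathbb Z}$ be i.i.d. uniform. Using independent auxiliary randomness, one can construct uniform random variables $(\tilde U_j)_{j\in\mathbb Z}$ such that:*

(i) *$\mathbb P[\tilde U_j\ne U_j\,|\,U_j]\le2T^{-1/2}$ for every $j$.*

(ii) *Almost surely, any $m$ consecutive $\tilde U_j$ have discrepancy at most $Cm^{1/3}$.*

**Proof.** We modify the base-$4$ digits successively. Call the dyadic intervals of length $T8^r$ the $r$-intervals. At stage $r\ge1$, divide each $r$-interval into classes according to the first $r-1$ new digits. By induction, every class has exactly $k_r:=4T2^r$ members.

Within each class, change as few of the $r$th digits as possible so that each of the four values occurs $k_r/4$ times. Choose uniformly among the optimal ways of doing so. Afterwards every word of length $r$ occurs exactly $T2^r$ times in each $r$-interval, which continues the induction.

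The old $r$th digits are i.i.d. uniform and independent of the earlier stages. If the four values occur $n_0,\dots,n_3$ times in a class, the number of changes is $\frac12\sum_d|n_d-k_r/4|$, and its mean is at most $k_r^{1/2}$. The procedure is symmetric in the members of a class and in the four values. Hence, given the earlier stages, the new $r$th digit of index $j$ is uniform. Given in addition $U_j$, this digit is changed with probability at most $k_r^{-1/2}$. Therefore $\tilde U_j$ is uniform, and (i) follows from $\sum_rk_r^{-1/2}\le2T^{-1/2}$.

An $r$-interval has discrepancy at most $T2^r$. Any $m$ consecutive integers split into at most $16T$ single points and, for each $r$ with $T8^r\le m$, at most $14$ $r$-intervals. This gives (ii). $\square$

We next build a sequence for a single scale $N$.

*Step 1: Balanced copies.* Choose stratified samples of size $N$ with $W_g(\xi,\eta)\ge w_g(N)/2$ a.s., and let $(\xi^j,\eta^j)_{j\in\mathbb Z}$ be i.i.d. copies of this pair. Put $L:=2N^2$. The index $j$ enumerates the dyadic intervals of length $8L$, which we call *blocks*. The blocks inherit a dyadic system.

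For each cell $I_i$, rescaled to $(0,1]$, apply Lemma 4.2 to $(\xi_i^j)_j$ and to $(\eta_i^j)_j$. This gives stratified samples $\tilde\xi^j,\tilde\eta^j$. We claim that $\tilde W_j:=W_g(\tilde\xi^j,\tilde\eta^j)$ satisfies
$$\mathbb P\big[\tilde W_j\ge w_g(N)/4\big]\ge1/2.\tag{11}$$

Condition on $(\xi^j,\eta^j)$, and write $W:=W_g(\xi^j,\eta^j)=\sum s_is'_l\Delta_{il}$ with optimal signs. Let $e_i$ be the indicator that $\xi^j_i$ or $\xi^j_{i+1}$ has been moved, and define $e'_l$ in the same way from $\eta^j$. The other copies are independent of $(\xi^j,\eta^j)$, so these indicators have conditional mean at most $4T^{-1/2}$. The entries with $e_i=e'_l=0$ are unchanged. Using $(1-e_i)(1-e'_l)=1-e_i-(1-e_i)e'_l$ and (4), we get
$$\tilde W_j\ge\sum_{i,l}s_is'_l(1-e_i)(1-e'_l)\Delta_{il}\ge W-K_GW\Big\{\Big(\sum_i\pi_ie_i\Big)^{1/2}+\Big(\sum_l\pi'_le'_l\Big)^{1/2}\Big\}.$$
The subtracted term has conditional mean at most $4K_GT^{-1/4}W\le W/4$. Markov's inequality proves (11).

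*Step 2: Filling the blocks.* Optimal signs for $\tilde W_j$ give measures $\alpha_j,\beta_j$ of mass zero, supported by $\tilde\xi^j,\tilde\eta^j$, with
$$Q_g(\alpha_j,\beta_j)=\tilde W_j,\qquad\|\alpha_j\|_\infty=\|\beta_j\|_\infty=1.$$
Their point masses are integers between $-2$ and $2$. Put $\kappa_j:=2\sum_i\delta_{\tilde\xi^j_i}$ and $\kappa'_j:=2\sum_i\delta_{\tilde\eta^j_i}$, and let $\sigma_j,\tau_j$ be fair signs, independent of each other and of everything else.

Divide block $j$ into eight *runs* of length $L$. Omitting the index $j$, fill them with the multisets whose counting measures are
$$N(\kappa+\sigma\alpha),\quad N(\kappa'+\tau\beta),\quad N\kappa,\quad N\kappa',\quad N(\kappa-\sigma\alpha),\quad N(\kappa'-\tau\beta),\quad N\kappa,\quad N\kappa'.\tag{12}$$
These measures are non-negative and integer-valued, and each has mass $L$. Within each run the points are listed in an independent, uniformly random order. We call the result the *$N$-sequence*.

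**Lemma 4.3.** *Every entry of the $N$-sequence is uniformly distributed. Any $m$ consecutive entries have expected discrepancy at most $C\min\{m^{1/2},(Nm)^{1/3}\}$.*

**Proof.** Each measure in (12) has mean $LF$, which gives the first claim.

A stratified sample has discrepancy at most $1$, so a run has discrepancy at most $3N$. Given its counting measure, $m\le L$ consecutive entries of a run form a sample without replacement. By Hoeffding's comparison theorem ([20], Proposition A.1.9), a convex function of the sum of vectors drawn without replacement has no larger mean than under drawing with replacement. Together with the Dvoretzky–Kiefer–Wolfowitz inequality, this bounds the expected discrepancy of these entries by
$$C\sqrt m+3Nm/L\le C\sqrt m\le C(Nm)^{1/3}.$$

In a complete block the terms containing $\alpha_j$ and $\beta_j$ cancel. Hence $J\ge1$ consecutive blocks have counting measure $4N\sum_j(\kappa_j+\kappa'_j)$. This measure gives exactly the right mass to every cell, so at any point $x$ only the cell containing $x$ contributes to the discrepancy. By Lemma 4.2(ii), the discrepancy is at most $CNJ^{1/3}$. For $m=16N^2J$ this is at most $C(Nm)^{1/3}\le C\sqrt m$.

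A general interval consists of consecutive complete blocks and at most $16$ runs or parts of runs. The lemma follows. $\square$

**Proof of Theorem 4.1.** *Definition of the sequence.* Let $\theta$ be Haar distributed on the group $\mathbb Z_2$ of $2$-adic integers. Almost surely, every $t\in\mathbb Z$ has a unique representation
$$t+\theta=2^{k-1}(2z+1),\qquad k\ge1,\ z\in\mathbb Z_2.$$
We call $k$ the *level* of $t$. The times of level $k$ form a progression of step $2^k$, along which $z$ increases by one. This progression carries the dyadic system whose intervals of length $2^r$ start where $z\equiv0\bmod 2^r$.

Given $\theta$, we fill the levels independently. On level $k\ge2$ we write an $N_k$-sequence. On level $1$ we write i.i.d. uniform variables, each of them twice, on the dyadic intervals of length $2$. This defines $(X_t)_{t\in\mathbb Z}$, and every $X_t$ is uniform.

*Stationarity and ergodicity.* Let $(\omega_t)_{t\in\mathbb Z}$ be i.i.d. and independent of $\theta$, each $\omega_t$ being an infinite sequence of independent uniform variables. Every random choice in the construction belongs to a dyadic interval of some level. Generate it from its own coordinates of $\omega_t$, where $t$ is the first time of that interval. Then
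$$X_t=\Psi\big(\theta+t,(\omega_{t+s})_{s\in\mathbb Z}\big)$$
for a measurable map $\Psi$ not depending on $t$. The product of the ergodic rotation $\theta\mapsto\theta+1$ with a Bernoulli shift is ergodic. Hence $(X_t)$ is stationary and ergodic.

*The Donsker property.* Among $X_1,\dots,X_n$, level $1$ consists of $n/4+\mathrm O(1)$ independent uniform variables counted twice, and at most two further entries. Since $2\sqrt{n/4}=\sqrt n$, its contribution to $\sqrt n(\hat F_n-F)$ converges weakly to the standard Brownian bridge.

The number of times of level $k$ in $\{1,\dots,n\}$ has mean $2^{-k}n$. By Lemma 4.3 and Jensen's inequality, the expected uniform norm of the contribution of all other levels is at most
$$C\sum_{k\ge2}\min\big\{2^{-k/2},N_k^{1/3}n^{-1/6}\big\}.$$
This tends to zero by dominated convergence. So $(X_t)$ is a Donsker sequence.

*The lower bound.* Fix $k\ge2$, and write $N=N_k$ and $n=n_k=2^k\cdot4L$. The window $\{1,\dots,n\}$ contains exactly $4L$ consecutive entries of level $k$. The first of them has a uniformly distributed position in its block, so with probability $1/4$ it lies in the seventh or eighth run.

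Condition on such a value of $\theta$. The window then contains the first two runs of the next block, say block $j$, and it ends before the fifth run of that block. Therefore
$$n\hat F_n=\rho+N(\sigma_j\alpha_j+\tau_j\beta_j),$$
where $(\rho,\alpha_j,\beta_j)$ is independent of $(\sigma_j,\tau_j)$. It follows that both $n^2Q_g(\hat F_n-F)$ and $n^2(V_g(\hat F_n)-V_g(F))$ have the form
$$c_0+c_1\sigma_j+c_2\tau_j+2N^2\tilde W_j\,\sigma_j\tau_j,$$
with coefficients independent of the two signs. For at least one of the four choices of signs, this expression has modulus at least $2N^2\tilde W_j$. By (11), the modulus is at least $N^2w_g(N)/2$ with unconditional probability at least $\frac14\cdot\frac12\cdot\frac14$. Dividing by $n^2=2^{2k+6}N^4$ completes the proof. $\square$

**Remark 4.4.** The conditions on $g$ remain necessary at the slower rates typical of long memory. Let $0<\gamma<1/2$, and take a stationary sequence with marginal $F$ for which $n^\gamma(\hat F_n-F)\xrightarrow{\mathsf d}B^\circ$. Write an independent copy of it on level $1$. In (12), replace the factor $N$ by a power of two $R\in[N^{1/\gamma-1},2N^{1/\gamma-1})$, so that $L=2NR$.

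The two bounds in the proof of Lemma 4.3 become $C\sqrt m+3Rm/L$ and $CRJ^{1/3}$. The expected discrepancy is therefore at most $Cm^{1-\gamma}$, and it is $\mathrm O(m^{1/3})$ for fixed $N$. Hence the resulting stationary sequence satisfies $n^\gamma(\hat F_n-F)\xrightarrow{\mathsf d}2^{\gamma-1}B^\circ$. The lower bound of Theorem 4.1 holds unchanged at $n_k=2^{k+2}L\ge N_k^{1/\gamma}$. Thus, if $w_g(N)\ne\mathrm O(N^{2-p})$, the $N_k$ can be chosen so that the degenerate part is not $\mathrm O_{\mathbb P}(n^{-\gamma p})$.
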